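\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{intuition}[theorem]{Intuition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\mmid}{\mathbin{\|}}
\newcommand{\deq}{\coloneqq}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
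\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Full Ballistic Acceleration for Sampling\\ from Convex Generalized Linear Models\\ with Smooth or Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kinetic dynamics sample log-concave distributions at the accelerated rate in continuous time, but their known implementations lose a factor that grows with the dimension. We reduce this loss to logarithms for generalized linear potentials $V(x)=\frac\alpha2\norm x^2+\sum_{i=1}^n f_i(\ip{a_i}{x})$ on $\R^d$. We assume that each $f_i$ is convex with $\abs{f_i'(s)-f_i'(t)}\le 1+\abs{s-t}$, which after scaling covers both smooth losses and non-smooth Lipschitz losses.

Let $A$ have rows $a_i$, each with at most $k$ non-zero entries, and let $\kappa=\max\{1,\norm A_{\rm op}^2/\alpha\}$. From a cold start, we sample to total variation error $\eps$ with $\Otilde((n+d)\sqrt\kappa)$ evaluations of individual losses and $\Otilde((n+d)\min\{d,k^2\}\sqrt\kappa)$ real arithmetic operations, in expectation. The dependence on $1/\eps$ is polylogarithmic. If $n\ge d$ and $A$ is dense or has bounded row sparsity, this is the cost of $\Otilde(\sqrt\kappa)$ passes over the data, as for Nesterov's method on smooth losses. The algorithm simulates a jump process in which every random force points into the epigraph of a convex function. This sign condition lets the accelerated entropy decay survive the randomization.
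\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Nesterov's method minimizes a smooth, strongly convex function $V$ on $\R^d$ with $O(\sqrt\kappa\log(1/\eps))$ gradient evaluations, where $\kappa$ is the condition number~\cite{Nes18}. This bound is accelerated, it is free of the dimension, and it is logarithmic in the accuracy. A basic goal in sampling is to draw from $\pi\propto\exp(-V)$ with a guarantee that has all three features, at least up to logarithms.

Altschuler, Chewi, and Zhang~\cite{ACZ25} showed that a discretization of the underdamped Langevin diffusion can beat linear dependence on $\kappa$. Their bound is $\Otilde(\kappa^{5/6}d^{5/3}/\eps^{2/3})$, and they asked whether the fully accelerated, or \emph{ballistic}, exponent $1/2$ can be reached.

\paragraph*{The cost of discretization.}
The continuous-time problem has since been solved. Lu~\cite{Lu26} proved that the underdamped diffusion dissipates KL divergence at the ballistic rate, and the same holds for idealized randomized Hamiltonian Monte Carlo~\cite{MW26,MSWW26}. The remaining losses come from implementation. For example, exact simulation of the diffusion takes $\Otilde(\kappa^{2/3}d^{1/3})$ gradients~\cite{CCRZ26}, and the proximal bouncy particle sampler takes $\Otilde(\sqrt\kappa\,d^{1/4})$ gradients from a warm start~\cite{CCLZ26a}.

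\paragraph*{Generalized linear potentials.}
Many targets of interest have the form
\begin{align}\label{eq:glm}\tag{$\mathsf{GLM}$}
V(x)=\frac\alpha2\,\norm x^2+\sum_{i=1}^n f_i(\ip{a_i}{x})\,,
\end{align}
where the \emph{losses} $f_i:\R\to\R$ are convex. Dense rows $a_i$ give the posteriors of linear, logistic, probit, quantile, and support vector regression. Sparse rows give gradient fields on graphs and anisotropic total variation models in imaging. For smooth losses, coordinate Gibbs sampling already avoids polynomial dependence on the dimension, at the price of $\Otilde(\kappa)$ passes over the data~\cite{ALZ24,LXS+24}. Thus one could have a dimension-free rate or a ballistic rate. We show that one can have both, and that the losses need not be smooth.

\subsection{Contribution}

Let $A\in\R^{n\times d}$ have rows $a_i$, each with at most $k$ non-zero entries.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
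Suppose that each $f_i$ in~\eqref{eq:glm} is convex and satisfies $\abs{f_i'(s)-f_i'(t)}\le1+\abs{s-t}$. Let $\kappa=\max\{1,\norm A_{\rm op}^2/\alpha\}$. Without a warm start, one can sample from $\pi$ to total variation error $\eps$ using, in expectation,
\begin{align*}
\Otilde\bigl((n+d)\sqrt\kappa\bigr)\ \text{evaluations of individual losses}\quad\text{and}\quad
\Otilde\bigl((n+d)\min\{d,k^2\}\sqrt\kappa\bigr)\ \text{real operations}\,.
\end{align*}
The hidden factors are polylogarithmic in $n$, $d$, $\kappa$, $1/\eps$, and the initial slopes $\abs{f_i'(0)}$.
\end{theorem}

A loss which is the sum of an $L$-smooth and a $G$-Lipschitz convex function meets the hypothesis after its row is multiplied by $\max\{\sqrt L,2G\}$ and its argument is divided by the same number. The theorem has the following consequences.
\begin{itemize}
\item \textbf{Sampling at the cost of accelerated optimization.} Suppose that $n\ge d$, and that $A$ is dense or $k=O(1)$. Then the running time is that of $\Otilde(\sqrt\kappa)$ gradient evaluations. For this class, we remove both the factor $d^{1/4}$ and the warm start from~\cite{CCLZ26a}, and we improve the Gibbs bound quadratically.
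\item \textbf{Non-smooth targets.} The same bound holds for hinge, absolute value, and total variation terms. The dependence on $1/\eps$ stays polylogarithmic, since the sampler works with the non-smooth losses themselves.
\item \textbf{No explicit regularizer.} The term $\frac\alpha2\norm x^2$ can be dropped if the remaining sum is $\alpha$-strongly convex. If the sum is only convex and $\E_\pi\norm x^2\le W^2$, then $\sqrt\kappa$ is replaced by $1+\norm A_{\rm op}W$ (Corollary~\ref{cor:noreg}).
\end{itemize}

The algorithm accesses rows and losses individually, so it does not give a bound for a black-box gradient oracle. Running times refer to exact real arithmetic. For intermediate row sparsity, or for $d\gg n$, our cost per pass can exceed the input size. We do not prove a lower bound in this model.

\subsection{Techniques}\label{ssec:tech}

\paragraph*{Starting point.}
Hamiltonian motion preserves the KL divergence in phase space. Lu~\cite{Lu26} showed that convexity forces part of this divergence into the velocity, where it can be dissipated. His argument pairs the velocity with the displacement $x-T(x)$, where $T$ is the optimal transport map to the target. We use this idea in a time-averaged form, as in~\cite{MSWW26}.

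Separately, the local bouncy particle sampler~\cite{PW12,BVD18} replaces the force of each loss by reflections at random times. It preserves the target exactly and reads one row at a time. The two ideas do not combine directly. The random force fluctuates around its mean, and in the entropy argument this fluctuation is multiplied by $x-T(x)$, which is large along the slow directions.

\paragraph*{Random forces with a sign.}
We attach to each loss a ball which falls under gravity and bounces on the graph of that loss. The floor is soft: bounces occur at a rate, so no collision time has to be computed. Each bounce is directed along the gradient of the \emph{gap} between the ball and the graph. The gap is a concave function, so the contribution of a bounce is at most its size times the difference between two gaps. Gaps are of logarithmic size at equilibrium, whatever the value of $\kappa$. The fluctuations then cost only a logarithmic factor (Lemma~\ref{lem:remainder}). This is the main new estimate.

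\paragraph*{Unbounded slopes.}
A ball on a steep floor must bounce quickly, or else its inertia slows the motion of $x$. At a cold start, we do not know which losses will be steep. We therefore split each loss into convex layers with dyadically increasing slopes and give each layer its own ball. While a layer is flat near the current point, its ball \emph{sleeps}: it follows an explicit periodic motion and costs nothing. Waking a ball on the basis of the past trajectory would bias the sampler. Instead, the decision is made by a random \emph{marker} which tracks $\ip{a_i}{x}$, exerts no force, and belongs to the stationary state.

\paragraph*{Finding the next bounce.}
The event rate of row $i$ grows with its speed $\abs{\ip{a_i}{p}}$, where $p$ is the velocity. Far from equilibrium, we control only the total energy and not the individual speeds. This is enough, because rows can be sampled in proportion to their squared speeds without computing $Ap$.

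\subsection{Related work}

\paragraph*{General log-concave targets.}
The warm-start bound $\Otilde(\sqrt\kappa\,d^{1/4})$ is also obtained in~\cite{YGC26}, and~\cite{CCLZ26b} gives $\Otilde(\kappa^{7/6}d^{1/6}+\sqrt\kappa\,d^{1/4})$ without a warm start. For $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice if computation is unrestricted~\cite{Ope26}; see~\cite{GYH+26,ZS26} for subsequent work on black-box complexity. These results apply to a larger class of smooth potentials than ours. For a $G$-Lipschitz convex function plus $\frac\alpha2\norm x^2$, the sampler of~\cite{GLL22} uses $\Otilde(G^2/\alpha)$ evaluations. For~\eqref{eq:glm} with $1$-Lipschitz losses, $G^2/\alpha$ can be as large as $n\kappa$.

\paragraph*{Structured targets.}
Besides the Gibbs sampling results above, polylogarithmic dimension dependence was shown in~\cite{LSV18} for generalized linear models under higher-order smoothness and incoherence assumptions. The recent preprint~\cite{AG26} gives a dimension-free ballistic sampler for conditionally conjugate models. Our losses are accessed only through values and subgradients.

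\paragraph*{Piecewise deterministic samplers.}
Dividing a force between a solvable flow and random reflections goes back to~\cite{VBDD17,BGKR20}. Monmarch\'e and Wang~\cite{MW26} show that exponential entropy decay fails for the usual bouncy particle and zigzag samplers. Reflected motion in an epigraph is related to reflective slice sampling~\cite{Nea03}, and it is used in~\cite{LPST26} to obtain ballistic bounds from a warm start. Our sketched row sampler is a standard device from fast interior point methods; see, e.g.,~\cite{BLL+21}.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}[Instances]\label{as:instance}
The potential has the form~\eqref{eq:glm} with $\alpha>0$. Each $f_i$ is convex, and a fixed choice of subgradient $f_i'$ satisfies
\begin{align}\label{eq:reg}
\abs{f_i'(s)-f_i'(t)}\le1+\abs{s-t}\qquad\text{for all } s,t\in\R\,.
\end{align}
Each row of $A$ has at most $k\ge1$ non-zero entries. We are given $A$, $\alpha$, and a number $\beta\ge\max\{\alpha,\norm A_{\rm op}^2\}$.
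\end{assumption}

We write $\kappa\deq\beta/\alpha$, $N\deq n+d$, and $\Gamma\deq\sum_i f_i'(0)^2$. A \emph{query} returns $(f_i(s),f_i'(s))$ for one pair $(i,s)$. Real arithmetic, comparisons, rounding, elementary functions, and uniform or Gaussian draws each count as one \emph{operation}. The symbol $\lesssim$ hides universal constants, and $\Otilde(\cdot)$ hides powers of $\log(2N\kappa(1+\Gamma)/\eps)$. We put $t_\pm\deq\max\{\pm t,0\}$.

We use the chain rule, data processing, and Pinsker's inequality for the KL divergence, together with the following standard facts~\cite{BGL14,Vil03}.

\begin{prop}[Entropy inequalities]\label{prop:entropy}
For any $\mu$-integrable $F$, we have $\E_\mu F\le\KL(\mu\mmid\nu)+\log\E_\nu e^F$. If $\nu$ is $\alpha$-strongly log-concave, then Talagrand's inequality and the log-Sobolev inequality hold:
\begin{align*}
\frac\alpha2\,W_2^2(\mu,\nu)\le\KL(\mu\mmid\nu)\le\frac1{2\alpha}\,\E_\mu\Bigl\lVert\nabla\log\frac{\D\mu}{\D\nu}\Bigr\rVert^2\,.
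\end{align*}
\end{prop}

\begin{prop}[{Brenier and McCann; see~\cite[Theorems 2.12 and 4.8]{Vil03}}]\label{prop:brenier}
Let $\mu,\nu$ be probability densities, where $\mu$ has a finite second moment and $\nu$ has bounded support. There is a globally Lipschitz convex function $\varphi$ such that $\nabla\varphi$ pushes $\mu$ to $\nu$. Let $M$ be the density of the absolutely continuous part of the distributional Hessian of $\varphi$. Then $\mu(z)=\nu(\nabla\varphi(z))\det M(z)$ for $\mu$-almost every $z$.
\end{prop}

Finally, we record the usual balance criterion for a jump process, in a form which allows discontinuous rates. It is proved in \S\ref{app:balance}.

\begin{lemma}[Balance criterion]\label{lem:balance}
Consider a non-explosive process which follows a volume-preserving flow $(\Phi_t)_{t\in\R}$ and jumps according to a rate kernel $Q$ with total rate $R$. Let $\Pi\propto e^{-\mc H}$ be a probability density with $\Pi Q=R^*\Pi$ for some function $R^*\ge0$. Suppose that, along each flow line, $R$ and $R^*$ are locally integrable and $\mc H$ is absolutely continuous with derivative $R-R^*$. Then $\Pi$ is stationary.
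\end{lemma}

\section{Ballistic entropy decay for a jump process}\label{sec:process}

In this section, we construct a Markov kernel which preserves $\pi$ and contracts the KL divergence in physical time $O(1/\sqrt\alpha)$.

\subsection{Main result}

We work with instances whose losses have been split according to slope. The reduction to this case is given in \S\ref{sec:app}.

\begin{defin}[Layered instance]\label{def:layered}
An instance satisfying Assumption~\ref{as:instance} is \emph{$J$-layered} if $f_i=\sum_{j=0}^J\psi_{ij}$ and $f_i'=\sum_{j=0}^J\psi_{ij}'$, where each $\psi_{ij}$ is convex with subgradient $\psi_{ij}'$, and:
\begin{enumerate}[label=(\roman*)]
\item $\abs{\psi_{ij}'}\le L_j\deq5\cdot2^j$;
\item if $j\ge1$ and $\abs{f_i'(s)}<2^{j-1}$, then $\psi_{ij}(s)=\psi_{ij}'(s)=0$.
\end{enumerate}
We write $m\deq n\,(J+1)$ for the total number of layers.
\end{defin}

\begin{theorem}[KL contraction]\label{thm:contraction}
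Consider a $J$-layered instance, and let $\ell\ge2$. The kernel $\mathsf P$ of Definition~\ref{def:kernel} preserves $\pi$. If $\D\mu/\D\pi$ is bounded, then
\begin{align*}
\bigl(\KL(\mu\mathsf P\mmid\pi)-\delta\bigr)_+\le\Bigl(1-\frac1{323\,\ell}\Bigr)\,\bigl(\KL(\mu\mmid\pi)-\delta\bigr)_+\,,\qquad\delta\deq6m\ell^2e^{-\ell/2}\,.
\end{align*}
\end{theorem}

We will take $\ell$ logarithmic in the problem parameters, so that $\delta$ is negligible.

\subsection{Construction of the process}\label{ssec:construction}

\paragraph*{Balls.}
There is one ball for each layer $b=(i,j)$. Put
\begin{align*}
\Psi_b(x)\deq\psi_{ij}(\ip{a_i}{x})\,,\qquad\nabla\Psi_b(x)\deq\psi_{ij}'(\ip{a_i}{x})\,a_i\,,\qquad c\deq\sqrt{(J+1)\,\beta}\,,\qquad c_b\deq cL_j\,.
\end{align*}
By Definition~\ref{def:layered}(i) and $\norm A_{\rm op}^2\le\beta$, for all $x,x',p\in\R^d$,
\begin{align}\label{eq:lip}
\sum_b\frac{(\Psi_b(x)-\Psi_b(x'))^2}{c_b^2}\le\norm{x-x'}^2\,,\qquad\sum_b\frac{\ip{\nabla\Psi_b(x)}{p}^2}{c_b^2}\le\norm p^2\,.
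\end{align}
Ball $b$ has height $y_b$ and vertical velocity $w_b$. The full position is $z=(x,y)\in\R^{d+m}$, and the full velocity is $q=(p,w)$. The \emph{gap} of ball $b$ is the concave function
\begin{align*}
g_b(z)\deq c_by_b-\Psi_b(x)\,.
\end{align*}
Let $\nabla g_b$ be its supergradient determined by $\nabla\Psi_b$, and let $\mathsf n_b\deq\nabla g_b/\norm{\nabla g_b}$. Since $\norm{\nabla g_b}\ge c_b$,~\eqref{eq:lip} gives
\begin{align}\label{eq:gram}
\sum_b\ip{\mathsf n_b}{q}^2\le\sum_b\Bigl(w_b-\frac{\ip{\nabla\Psi_b}{p}}{c_b}\Bigr)^2\le2\,\norm q^2\qquad\text{for all } q=(p,w)\,.
\end{align}

\paragraph*{Soft floors.}
Let $h(g)\deq g^2/(2\ell)$ for $\abs g\le\ell$, and $h(g)\deq\abs g-\ell/2$ otherwise. Let $\rho\propto e^{-h}$ and $\theta\deq1-h'$, so that $0\le\theta\le2$. The lifted potential is
\begin{align}\label{eq:lift}
\mc U(z)\deq V(x)+\sum_bh(g_b)=\underbrace{\frac\alpha2\,\norm x^2+\sum_bc_by_b}_{\eqqcolon\,\mc U_0(z)}+\sum_b\bigl(h(g_b)-g_b\bigr)\,.
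\end{align}
The motion generated by $\mc U_0$ is explicit. The remaining force due to ball $b$ is $\theta(g_b)\,\nabla g_b$, a non-negative multiple of $\nabla g_b$.

\paragraph*{Markers.}
Row $i$ has a marker $r_i\in\R$. Put
\begin{align*}
\xi_i\deq r_i-\ip{a_i}{x}\,,\qquad S_i\deq\abs{f_i'(r_i)}+\ell+1\,.
\end{align*}
Ball $b=(i,j)$ is \emph{asleep} if $\abs{\xi_i}\le\ell$ and $S_i<2^{j-1}$, and \emph{awake} otherwise. If it is asleep, then $j\ge1$, and $\abs{f_i'(\ip{a_i}{x})}\le S_i<2^{j-1}$ by~\eqref{eq:reg}. Hence $\Psi_b(x)=0$ and $\nabla\Psi_b(x)=0$.

\begin{defin}[The process and its kernel]\label{def:kernel}
The state $(z,q,r)$ evolves as follows.
\begin{enumerate}
\item (Flow) The markers are fixed, $\dot z=q$, and $\dot p=-\alpha x$. An awake ball has $\dot w_b=-c_b$. A sleeping ball has $\dot w_b=-c_b\,h'(c_by_b)$.
\item (Bounces) For each awake ball $b$, at rate $\theta(g_b)\,\ip{\nabla g_b}{q}_-$, replace $q$ by $q-2\,\ip{\mathsf n_b}{q}\,\mathsf n_b$.
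\item (Marker jumps) For each $i$, at rate $\abs{\ip{a_i}{p}}\,\mathbf 1\{\xi_i\ip{a_i}{p}<0\}$, move $r_i$ so that $\xi_i$ becomes $\sgn\ip{a_i}{p}$ times a fresh $\operatorname{Exp}(1)$ variable.
\end{enumerate}
One step of $\mathsf P$ from $x$, called a \emph{round}, draws independent $q\sim\mc N(0,I)$, gaps $g_b\sim\rho$, and offsets $\xi_i$ with density $\frac12e^{-\abs\xi}$. These determine $y$ and $r$. It runs the process for an independent exponential time $\tau$ of rate $\lambda\deq\sqrt{\alpha/6}$, and returns the final $x$.
\end{defin}

Let $\Pi\propto e^{-\mc H}$, where $\mc H\deq\mc U(z)+\frac12\norm q^2+\sum_i\abs{\xi_i}$. Under $\Pi$, the variables $x$, $q$, $(g_b)$, $(\xi_i)$ are independent, $x\sim\pi$, and the others have the laws used to start a round.

\begin{lemma}[Stationarity]\label{lem:stationary}
The process is non-explosive and preserves $\Pi$. In particular, $\pi\mathsf P=\pi$.
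\end{lemma}
\begin{proof}
Along the flow, $(x,p)$ is a harmonic oscillator. Given its trajectory and $r$, each $(y_b,w_b)$ solves a divergence-free equation which is Lipschitz in space and measurable in time. Thus the flow is well defined, and it preserves volume by Fubini's theorem. The quantity $(\alpha\norm x^2+\norm q^2)^{1/2}$ is unchanged by jumps, and its derivative along the flow is at most $(\sum_bc_b^2)^{1/2}$. Every jump rate is at most a constant times $\norm q$, so there is no explosion.

For a sleeping ball, $\theta(g_b)\nabla g_b$ is vertical and is included in the flow. Therefore,
\begin{align}\label{eq:force}
\dot q=-\nabla\mc U_0(z)+\sum_{b\ \rm asleep}\theta(g_b)\,\nabla g_b\,.
\end{align}
By~\eqref{eq:lift}, for almost every time along a flow line,
\begin{align*}
\dot{\mc H}=-\sum_{b\ \rm awake}\theta(g_b)\,\ip{\nabla g_b}{q}-\sum_i\sgn(\xi_i)\,\ip{a_i}{p}\,.
\end{align*}
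Kinks cause no difficulty here: between jumps, $\ip{a_i}{x}$ is either constant or meets any countable set at countably many times.

A reflection is an involution which preserves $\Pi$ and the set of awake balls. Its contribution to $R^*$ is thus $\theta(g_b)\ip{\nabla g_b}{q}_+$. Conditionally on $x$, $q$, $y$, and the other markers, a marker jump sends one half of the law of $\xi_i$ to the other half. Its contribution to $R^*$ is $\abs{\ip{a_i}{p}}\,\mathbf 1\{\xi_i\ip{a_i}{p}>0\}$. Hence $\dot{\mc H}=R-R^*$, and Lemma~\ref{lem:balance} applies.
\end{proof}

\subsection{The virial inequality}\label{ssec:virial}

\paragraph*{Setup.}
Fix $\mu$ as in Theorem~\ref{thm:contraction}, and put $H\deq\KL(\mu\mmid\pi)$. A round starts from the law $\frac{\D\mu}{\D\pi}(x)\,\Pi$. Write $\E_0$ for expectation under this law. Write $\nu$ for the law of the state at time $\tau$, and $\E$ for expectation under $\nu$. By stationarity, the density with respect to $\Pi$ stays bounded at all times, and $\KL(\nu\mmid\Pi)\le H$. Define
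\begin{align*}
\Delta\deq H-\KL(\mu\mathsf P\mmid\pi)\,,\quad H_g\deq\E\,\KL\bigl(\law(g\mid x)\mmid\rho^{\otimes m}\bigr)\,,\quad H_q\deq\E\,\KL\bigl(\law(q\mid z,r)\mmid\mc N(0,I)\bigr)\,.
\end{align*}
The chain rule gives
\begin{align}\label{eq:chain}
H_g+H_q\le\Delta\,.
\end{align}

Let $\hat\mu$, $\hat\nu$, and $\hat\pi$ be the laws of $z$ at time $0$, at time $\tau$, and under $\Pi$. For $\varrho>0$, let $B$ be the bounded set on which $\norm x\le\varrho$ and $\abs{g_b}\le\ell$ for every $b$. Let $\hat\pi_B$ be $\hat\pi$ conditioned on $B$. Apply Proposition~\ref{prop:brenier} to $\hat\nu$ and $\hat\pi_B$, and write
\begin{align*}
z'\deq\nabla\varphi(z)\,,\qquad g_b'\deq g_b(z')\in[-\ell,\ell]\,.
\end{align*}
Finally, put $\chi_b\deq1$ if $b$ is asleep, and $\chi_b\deq2\,\ip{\mathsf n_b}{q}_-^2$ if $b$ is awake. Then $\chi_b\ge0$, and $\chi_b$ has mean one when $q$ is standard Gaussian.

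\begin{lemma}[Virial inequality]\label{lem:virial}
We have
\begin{align*}
\KL(\hat\nu\mmid\hat\pi)\le\frac{\lambda^2}2\,W_2^2(\hat\mu,\hat\pi_B)+\log\frac1{\hat\pi(B)}+2H_q+\sum_b\E\,\mc R_b\,,
\end{align*}
where
\begin{align*}
\mc R_b\deq-\bigl[h(g_b')-h(g_b)-h'(g_b)\,(g_b'-g_b)\bigr]+\theta(g_b)\,(\chi_b-1)\,(g_b-g_b')\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $\varphi_\eta$ be the convolution of $\varphi$ with a smooth, compactly supported probability density at scale $\eta$. Put $u_\eta\deq\frac12\norm z^2-\varphi_\eta$ and $F\deq\ip{\nabla u_\eta(z)}{q}$. If $\mc L$ denotes the generator, then $\mc Lu_\eta=F$.

A bounce of ball $b$ changes $q$ by $2\ip{\mathsf n_b}{q}_-\,\mathsf n_b$. Multiplying by its rate gives the mean force $\chi_b\,\theta(g_b)\nabla g_b$. Together with~\eqref{eq:force}, this yields
\begin{align*}
\mc LF=\ip{q}{(I-\nabla^2\varphi_\eta)\,q}-\ip{\nabla u_\eta}{\nabla\mc U_0}+\sum_b\chi_b\,\theta(g_b)\,\ip{\nabla u_\eta}{\nabla g_b}\,.
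\end{align*}
These functions, the jump sizes, and the jump rates grow at most polynomially in $(z,q)$, and $\Pi$ has all moments. We can therefore apply Dynkin's formula at the exponential time $\tau$, first to $F$ and then to $u_\eta$. Since $\E_0F=0$,
\begin{align}\label{eq:resolvent}
\E\,\mc LF=\lambda\,\E F=\lambda^2\,(\E u_\eta-\E_0u_\eta)\,.
\end{align}

Let $\eta\searrow0$. The gradients $\nabla\varphi_\eta$ are uniformly bounded and converge almost everywhere to $\nabla\varphi$. The Hessians are positive semidefinite and converge almost everywhere to $M$. We use Fatou's lemma for $\ip{q}{\nabla^2\varphi_\eta\,q}$ and dominated convergence for the other terms. With $u\deq\frac12\norm z^2-\varphi$, we obtain
\begin{align}\label{eq:limit}
\lambda^2\,(\E u-\E_0u)\le\E\Bigl[\ip{q}{(I-M)\,q}-\ip{z-z'}{\nabla\mc U_0(z)}+\sum_b\chi_b\,\theta(g_b)\,\ip{z-z'}{\nabla g_b(z)}\Bigr]\,.
\end{align}
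In particular, $\ip{q}{Mq}$ is integrable.

Put $\tilde u\deq\frac12\norm\cdot^2-\varphi^*$, where $\varphi^*$ is the convex conjugate. Then $u(z)+\tilde u(\tilde z)\le\frac12\norm{z-\tilde z}^2$, with equality at $\tilde z=z'$. Consequently,
\begin{align*}
\E_0u+\E_{\hat\pi_B}\tilde u\le\tfrac12\,W_2^2(\hat\mu,\hat\pi_B)\,,\qquad\E u+\E_{\hat\pi_B}\tilde u\ge0\,.
\end{align*}
The left side of~\eqref{eq:limit} is thus at least $-\frac{\lambda^2}2W_2^2(\hat\mu,\hat\pi_B)$. On the right side, convexity of $\mc U_0$ and concavity of $g_b$ give
\begin{align}\label{eq:sign}
\ip{z-z'}{\nabla\mc U_0(z)}\ge\mc U_0(z)-\mc U_0(z')\,,\qquad\ip{z-z'}{\nabla g_b(z)}\le g_b-g_b'\,.
\end{align}
Because $\chi_b\,\theta(g_b)\ge0$, it follows that
\begin{align*}
\E[\mc U_0(z)-\mc U_0(z')]\le\frac{\lambda^2}2\,W_2^2(\hat\mu,\hat\pi_B)+\E\,\ip{q}{(I-M)\,q}+\sum_b\E[\chi_b\,\theta(g_b)\,(g_b-g_b')]\,.
\end{align*}

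The Jacobian identity in Proposition~\ref{prop:brenier} shows that $\log\det M$ is integrable and that
\begin{align*}
\KL(\hat\nu\mmid\hat\pi)=\E[\mc U(z)-\mc U(z')+\log\det M]+\log\frac1{\hat\pi(B)}\,.
\end{align*}
Substitute~\eqref{eq:lift} and the preceding inequality. The terms belonging to ball $b$ add up to $\mc R_b$.

It remains to bound the kinetic term. For $M\succ0$, the standard Gaussian expectation of $\exp(\frac12\ip{q}{(I-M)\,q})$ is $(\det M)^{-1/2}$. Applying Proposition~\ref{prop:entropy} conditionally on $(z,r)$ gives $\E[\ip{q}{(I-M)\,q}+\log\det M]\le2H_q$.
\end{proof}

\begin{intuition}
The second inequality in~\eqref{eq:sign} is the reason for the construction. It replaces the displacement $z-z'$, which can be very large, by a difference of gaps. The curvature of the losses is discarded with a favorable sign, however large the random force may be. This is also why kinks do no harm.
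\end{intuition}

\subsection{Controlling the random forces}

Since $h(g)\le g^2/(2\ell)$, the normalizing constant of $\rho$ is greater than $2$. Hence
\begin{align}\label{eq:tail}
\rho(\abs g>\ell)\le e^{-\ell/2}\,,
\end{align}
and conditionally on $\abs g>\ell$, the excess $\abs g-\ell$ has law $\operatorname{Exp}(1)$.

\begin{lemma}[Remainder bound]\label{lem:remainder}
We have $\sum_b\E\,\mc R_b\le160\,\ell H_q+4H_g+4m\,e^{-\ell/2}$.
\end{lemma}
\begin{proof}
Let $\bar g_b$ be the projection of $g_b$ onto $[-\ell,\ell]$, and put $\zeta_b\deq\theta(g_b)\,(\bar g_b-g_b')$. This is a function of $z$, and $\abs{\zeta_b}\le2\,\abs{\bar g_b-g_b'}\le4\ell$.

Since $h$ is affine on each side of $[-\ell,\ell]$, the bracket in $\mc R_b$ equals $(\bar g_b-g_b')^2/(2\ell)$. The term $\theta(g_b)(\chi_b-1)(g_b-\bar g_b)$ vanishes for $g_b\ge-\ell$, because $\theta=0$ above $\ell$. For $g_b<-\ell$, it is at most $2\,(g_b+\ell)_-$, because $\chi_b\ge0$. Therefore,
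\begin{align}\label{eq:Rb}
\mc R_b\le-\frac{\zeta_b^2}{8\ell}+\zeta_b\,(\chi_b-1)+2\,(g_b+\ell)_-\,.
\end{align}

Apply Talagrand's inequality conditionally on $(z,r)$. It gives a standard Gaussian $\tilde q$, independent of $(z,r)$, with $\E\norm{q-\tilde q}^2\le2H_q$. Put $v_b\deq\ip{\mathsf n_b}{\tilde q}$ and $t_b\deq\ip{\mathsf n_b}{q-\tilde q}$. Conditionally on $(z,r)$, the variables $v_b^2$ and $2(v_b)_-^2$ both have mean one. Moreover,
\begin{align*}
\bigl\lvert2\,(v_b+t_b)_-^2-2\,(v_b)_-^2\bigr\rvert\le4\,\abs{v_b}\,\abs{t_b}+2t_b^2\,.
\end{align*}
The set of awake balls is determined by $(z,r)$, and $\chi_b=1$ for the others. Thus
\begin{align*}
\sum_b\E[\zeta_b\,(\chi_b-1)]\le\sum_b\E\bigl[4\,\abs{\zeta_bv_bt_b}+8\ell\,t_b^2\bigr]
\le\sum_b\E\Bigl[\frac{\zeta_b^2v_b^2}{8\ell}+40\,\ell\,t_b^2\Bigr]
\le\sum_b\frac{\E\zeta_b^2}{8\ell}+160\,\ell H_q\,,
\end{align*}
where the last step uses~\eqref{eq:gram}. The first sum cancels the negative term in~\eqref{eq:Rb}.

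Finally,~\eqref{eq:tail} gives $\E_\rho\exp(\frac12(g+\ell)_-)\le1+e^{-\ell/2}$. Proposition~\ref{prop:entropy}, conditionally on $x$, yields $\sum_b2\,\E(g_b+\ell)_-\le4\,(H_g+m\,e^{-\ell/2})$.
\end{proof}

\subsection{KL contraction}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We first bound the Wasserstein term. Let $\pi_\varrho$ be $\pi$ conditioned on $\norm x\le\varrho$, and couple $x\sim\mu$ and $\tilde x\sim\pi_\varrho$ optimally. Independently, draw the gaps $g_b\sim\rho$. Set $\tilde g_b=g_b$ if $\abs{g_b}\le\ell$, and otherwise draw $\tilde g_b$ from $\rho$ conditioned on $[-\ell,\ell]$. This defines a coupling of $\hat\mu$ and $\hat\pi_B$. By~\eqref{eq:tail}, the mean square of $g_b-\tilde g_b$ is at most
\begin{align*}
(4\ell^2+4\ell+2)\,e^{-\ell/2}\le7\ell^2e^{-\ell/2}\,.
\end{align*}
Using $y_b=(\Psi_b(x)+g_b)/c_b$,~\eqref{eq:lip}, and $c_b^2\ge\alpha$, we get
\begin{align*}
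W_2^2(\hat\mu,\hat\pi_B)\le3\,W_2^2(\mu,\pi_\varrho)+\frac{14\,m\ell^2e^{-\ell/2}}\alpha\,.
\end{align*}

As $\varrho\to\infty$, the distance $W_2^2(\mu,\pi_\varrho)$ tends to $W_2^2(\mu,\pi)$, which is at most $2H/\alpha$. The limit of $\log(1/\hat\pi(B))$ is at most $2m\,e^{-\ell/2}$. Combine Lemmas~\ref{lem:virial} and~\ref{lem:remainder} with $\lambda^2=\alpha/6$ and~\eqref{eq:chain}:
\begin{align*}
H-\Delta\le\KL(\hat\nu\mmid\hat\pi)&\le\frac H2+(2+160\,\ell)\,H_q+4H_g+\Bigl(\frac76\,\ell^2+6\Bigr)\,m\,e^{-\ell/2}\\
&\le\frac H2+161\,\ell\,\Delta+\frac\delta2\,.
\end{align*}
If $H\ge\delta$, then $\Delta\ge(H-\delta)/(323\,\ell)$, which is the claim. If $H<\delta$, the claim follows from $\Delta\ge0$.
\end{proof}

\section{Simulation from a cold start}\label{sec:simulation}

We now show that a round can be simulated with $\Otilde(N\sqrt\kappa)$ accesses to rows, even far from equilibrium.

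\subsection{Main result}

Call an instance \emph{centered} if $f_i'(-2)\le0\le f_i'(2)$ for every $i$. Let $\mu_0$ be the uniform distribution on $[-\beta^{-1/2},\beta^{-1/2}]^d$.

\begin{theorem}[Simulation cost]\label{thm:simulation}
There is a universal constant $C_0$ such that the following holds. Consider a centered, $J$-layered instance in which one query and $O(J+1)$ operations give all of the values $\psi_{ij}(s),\psi_{ij}'(s)$ for a given $(i,s)$. Let $\eps\in(0,1/2)$, and suppose that
\begin{align*}
\ell\ge\max\{J,\,C_0\log(2N\kappa/\eps)\}\,,\qquad K\le400\,\ell^2\,.
\end{align*}
Then one can sample within total variation distance $\eps/4$ of $\mu_0\mathsf P^K$. The expected cost is $N\sqrt\kappa\,\ell^{O(1)}$ queries and $N\min\{d,k^2\}\sqrt\kappa\,\ell^{O(1)}$ operations.
\end{theorem}

The simulation uses Poisson thinning~\cite{LS79}. We bound the energy in \S\ref{ssec:energy}, construct dominating clocks in \S\ref{ssec:clocks} and \S\ref{ssec:rows}, and count their rings in \S\ref{ssec:count}.

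\subsection{Energy bounds}\label{ssec:energy}

Put $H_*\deq20N\log(e\kappa)$.

\begin{lemma}[Energy bounds]\label{lem:energy}
For a centered instance, $\mu_0\le e^{H_*}\pi$. Moreover, every $\mu$ with $\KL(\mu\mmid\pi)\le H_*$ satisfies
\begin{align*}
\alpha\,\E_\mu\norm x^2\le8H_*\,,\qquad\E_\mu\sum_if_i'(\ip{a_i}{x})^2\le2n+16H_*\,.
\end{align*}
\end{lemma}
\begin{proof}
Each $f_i$ has a minimizer in $[-2,2]$, and we normalize its minimum to be zero. By~\eqref{eq:reg}, $\abs{f_i'(s)}\le3+\abs s$. Convexity then gives $f_i(s)\le(3+\abs s)^2\le18+2s^2$. Hence $V\ge\frac\alpha2\norm x^2$ everywhere, and $V\le18N$ on the support of $\mu_0$. It follows that
\begin{align*}
(4/\beta)^{d/2}\,e^{-18N}\le\int e^{-V}\le\int e^{-V/2}\le(13/\alpha)^{d/2}\,.
\end{align*}
This proves both $\mu_0\le e^{H_*}\pi$ and $\E_\pi e^{V/2}\le e^{H_*}$. Proposition~\ref{prop:entropy} now gives $\E_\mu V\le4H_*$, which implies the first moment bound.

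For the second, suppose that $\sigma\deq f_i'(s)>1$. Then $f_i'(s-t)\ge\sigma-1-t$ for $t\ge0$, so $f_i(s)\ge(\sigma-1)^2/2$. Negative slopes are symmetric. Thus $f_i'(s)^2\le2+4f_i(s)$ for all $s$, and we sum over $i$.
\end{proof}

\subsection{Dominating clocks}\label{ssec:clocks}

The implementation maintains the markers, but it does not monitor the condition $\abs{\xi_i}\le\ell$. It treats ball $(i,j)$ as awake exactly when $2^{j-1}\le S_i$. This agrees with Definition~\ref{def:kernel} until some $\abs{\xi_i}$ exceeds $\ell$, an event which we call a \emph{marker failure}. The discussion below concerns times before such a failure.

We store each pair $(x_l,p_l)$ and $(y_b,w_b)$ together with the time of its last update. Its current value can be recovered in $O(1)$ operations. Indeed, $(x_l,p_l)$ is harmonic and an awake ball follows a parabola. A sleeping ball moves periodically in the potential $h(c_by_b)$, along explicit sinusoidal and parabolic arcs.

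A \emph{visit} to row $i$ computes $\ip{a_i}{x}$ and $\ip{a_i}{p}$, updates the balls of this row, and evaluates its event rates. It may also perform a bounce or a marker jump. A bounce changes only $w_b$ and the coordinates of $p$ in the support of $a_i$. Thus a visit costs $O(1)$ queries and $k\,\ell^{O(1)}$ operations, including updates to a priority queue of clocks.

Let $R_i$ be the total rate of the bounces and the marker jump of row $i$. Let $\omega_i$ be the largest value of $\abs{w_{ij}}$ among its awake balls. These balls have $L_j\le10S_i$, and their $L_j$ sum to at most $20S_i$. Therefore,
\begin{align}\label{eq:rate}
R_i\le\abs{\ip{a_i}{p}}+40\,S_i\,\bigl(c\,\omega_i+\abs{\ip{a_i}{p}}\bigr)\le40\,cS_i\omega_i+21\,cS_i^2+\frac{21\,\ip{a_i}{p}^2}c\,.
\end{align}

We force a visit to row $i$ whenever time $1/(cS_i)$ has passed since its previous visit. Between visits, $S_i$ is constant and $\omega_i$ changes by at most $10$. Let $\omega_i^{\rm old}$ be the value of $\omega_i$ at the end of the last visit. We give row $i$ a Poisson clock of rate
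\begin{align}\label{eq:clock}
\Lambda_i\deq40\,cS_i\,(\omega_i^{\rm old}+10)+21\,cS_i^2\lesssim c\,(S_i^2+\omega_i^2)\,.
\end{align}
In addition, we generate requests for row $i$ at rate exactly $21\ip{a_i}{p}^2/c$, as described next.

Each ring or request triggers a visit. At such a visit, we select one of the row's events with probability equal to its rate divided by $\Lambda_i+21\ip{a_i}{p}^2/c$, and otherwise we do nothing. By~\eqref{eq:rate}, these probabilities sum to at most one. Forced visits perform no event. This simulates the process exactly.

\subsection{Sampling rows by speed}\label{ssec:rows}

Put $\mc E_l\deq p_l^2+\alpha x_l^2$ and $\mc E\deq\sum_l\mc E_l$. These energies change only at bounces. We generate the requests from a single \emph{global clock} in one of two ways. We use the first if $k^2\le d$ and the second otherwise.

\paragraph*{Sparse rows.}
Let the global clock have rate $21kc\,\mc E$. At a ring, choose coordinate $l$ with probability $\mc E_l/\mc E$, using a tree of partial sums. Then choose row $i$ with probability $A_{il}^2/c^2$, and choose no row with the remaining probability. Accept the row with probability
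\begin{align*}
\frac{\ip{a_i}{p}^2}{k\sum_{l'}A_{il'}^2\,\mc E_{l'}}\,,
\end{align*}
which is at most one by Cauchy--Schwarz. The accepted requests have the required rates. Each ring costs $k\,\ell^{O(1)}$ operations and no queries.

\paragraph*{Dense rows.}
Arrange the rows at the leaves of a binary tree of depth at most $h_0\deq1+\lceil\log_2n\rceil$. For each node $\mc S$, let $A_{\mc S}$ be the submatrix of rows below it. Precompute $G_{\mc S}A_{\mc S}$, where $G_{\mc S}$ is a normalized Gaussian matrix with $O(h_0^2\,(\ell+\log n))$ rows. This costs $nd\,\ell^{O(1)}$ operations.

For any fixed $p$, the chi-squared tail bound and a union bound show that, with probability at least $1-e^{-\ell}$,
\begin{align}\label{eq:sketch}
\Bigl(1-\frac1{4h_0}\Bigr)\,\norm{A_{\mc S}p}^2\le\norm{G_{\mc S}A_{\mc S}p}^2\le\Bigl(1+\frac1{4h_0}\Bigr)\,\norm{A_{\mc S}p}^2\qquad\text{for all nodes }\mc S\,.
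\end{align}

Let the global clock have rate $42c\,\mc E$. At a ring, compute $p$, and do nothing if the estimate at the root is zero. Otherwise, descend the tree, choosing each child in proportion to its estimate. Let $\mathsf q(i)$ be the probability of reaching leaf $i$; it is computed along the way. Under~\eqref{eq:sketch},
\begin{align*}
\mathsf q(i)\ge\Bigl(1-\frac1{2h_0}\Bigr)^{h_0}\,\frac{\ip{a_i}{p}^2}{\norm{Ap}^2}\ge\frac{\ip{a_i}{p}^2}{2c^2\mc E}\,.
\end{align*}
Accept $i$ with probability $\ip{a_i}{p}^2/(2c^2\mc E\,\mathsf q(i))$. The accepted requests again have the required rates. Each ring costs $d\,\ell^{O(1)}$ operations and no queries. We call a violation of~\eqref{eq:sketch} at a ring a \emph{sketch failure}.

\subsection{Computing the total cost}\label{ssec:count}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Consider first the \emph{ideal run}, in which each global ring produces a request with exactly the prescribed probabilities, without using sketches. Up to the first marker failure, this is an exact simulation of the process.

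\textbf{Number of visits and rings.}
Initializing a round counts as $n$ visits. Afterwards, the forced visits number at most $\int c\sum_iS_i\,\D t$. By~\eqref{eq:clock} and $\norm{Ap}^2\le c^2\mc E$, the other visits occur at total rate
\begin{align*}
O\Bigl(c\,\Bigl(\sum_iS_i^2+\norm w^2+\mc E\Bigr)\Bigr)\,.
\end{align*}
Before a marker failure,~\eqref{eq:reg} gives $S_i\le\abs{f_i'(\ip{a_i}{x})}+2\ell+2$.

For any non-negative function $F$ of the state, the expected value of $\int_0^\tau F\,\D t$ is $\lambda^{-1}\E_\nu F$, where $\nu$ is the law at the end of the round. By Lemmas~\ref{lem:stationary} and~\ref{lem:energy}, $\KL(\nu\mmid\Pi)\le H_*$ in every round. Proposition~\ref{prop:entropy}, applied to $\norm q^2/4$, gives $\E_\nu\norm q^2\le4H_*+2\,(d+m)$. Lemma~\ref{lem:energy} bounds the remaining terms.

Since $c/\lambda=\sqrt{6\,(J+1)\,\kappa}$, the expected number of visits in all $K$ rounds, before a marker failure, is at most an explicit number $B_1=N\sqrt\kappa\,\ell^{O(1)}$. The expected number of global rings is at most $B_2$, where $B_2\lesssim kB_1$ in the sparse case and $B_2\lesssim B_1$ in the dense case.

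The implementation aborts and returns the origin if the number of visits exceeds $16B_1/\eps$, or if the number of global rings exceeds $16B_2/\eps$. By Markov's inequality, the ideal run aborts before a marker failure with probability at most $\eps/8$.

\textbf{Marker failures.}
The jump rate of marker $i$ equals $(\frac{\D}{\D t}\abs{\xi_i})_+$ for almost every $t$. Consider a period which starts when this marker is initialized or jumps, and ends at its next jump or at the end of the round. During this period, $\abs{\xi_i}$ is at most its initial value plus its accumulated jump rate.

Conditionally on the past, the initial value has law $\operatorname{Exp}(1)$. The accumulated rate exceeds $t$ with conditional probability at most $e^{-t}$. Each period therefore causes a marker failure with conditional probability at most $2e^{-\ell/2}$. Every period starts at a visit, so the probability of a marker failure before an abort is $O(B_1e^{-\ell/2}/\eps)$.

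\textbf{Sketch failures.}
The ideal run is independent of the sketches. Thus the probability that~\eqref{eq:sketch} fails at one of its rings, before an abort, is $O(B_2e^{-\ell}/\eps)$. Conditionally on the sketches, the actual and ideal runs have the same transition probabilities until the first failure. We can therefore couple them to agree until that time.

For $C_0$ sufficiently large, the two failure probabilities sum to at most $\eps/8$. The total variation error is then at most $\eps/4$.

After a failure, the implementation continues with its selection probabilities truncated so that they sum to at most one. The abort rule still applies. Hence the expected numbers of visits and global rings are $O(B_1)$ and $O(B_2)$. Multiplying by their costs and adding the preprocessing proves the theorem.
\end{proof}

\section{Application to sampling}\label{sec:app}

\subsection{Regularized potentials}

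\begin{theorem}[Fully ballistic sampling]\label{thm:main}
Under Assumption~\ref{as:instance}, for every $\eps\in(0,1/2)$, there is an algorithm whose output has law $\widehat\mu$ with $\TV(\widehat\mu,\pi)\le\eps$. In expectation, it uses
\begin{align*}
\Otilde(N\sqrt\kappa)\ \text{queries}\qquad\text{and}\qquad\Otilde\bigl(N\min\{d,k^2\}\sqrt\kappa\bigr)\ \text{operations}\,.
\end{align*}
It requires no initial sample.
\end{theorem}

The proof uses two deterministic preprocessing steps, which are established in \S\ref{app:preprocessing}.

\begin{lemma}[Centering]\label{lem:center}
With $\Otilde(n\sqrt\kappa)$ queries and $\Otilde((nk+d)\sqrt\kappa)$ operations, one can find $x_{\rm c}\in\R^d$ and $\sigma\in\R^n$ with the following property. Up to an additive constant, $V(x_{\rm c}+\cdot)$ is the centered instance with losses $s\mapsto f_i(\ip{a_i}{x_{\rm c}}+s)-\sigma_is$ and the same $\alpha$ and $A$.
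\end{lemma}

\begin{lemma}[Layering]\label{lem:layer}
Given a centered instance and an integer $D\ge2$, one can construct a centered, $J$-layered instance with $J=O(\log D)$ and the same $\alpha$ and $A$. Its losses satisfy $\bar f_i\le f_i$, with equality on $[-D,D]$. The construction takes $O(n\log^2D)$ queries and operations. Afterwards, all layers of a row and their subgradients can be evaluated at a given point with one query and $O(J+1)$ operations.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:center}, we may assume that the instance is centered. Apply Lemma~\ref{lem:layer} with $D\deq\lceil\sqrt{32\kappa H_*/\eps}\rceil$, and let $\bar\pi$ be the resulting target.

The new potential is at most $V$, and it equals $V$ wherever $\norm{Ax}_\infty\le D$. Thus $\pi\ge\bar\pi$ on that set. By Markov's inequality and Lemma~\ref{lem:energy},
\begin{align*}
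\TV(\pi,\bar\pi)\le\bar\pi(\norm{Ax}_\infty>D)\le\frac{8\kappa H_*}{D^2}\le\frac\eps4\,.
\end{align*}

Take $\ell=C\log(2N\kappa/\eps)$ for a sufficiently large universal constant $C$, and take $K\deq\lceil323\,\ell^2\rceil$. Let $\mathsf P$ be the kernel of the layered instance. Every iterate $\mu_0\mathsf P^t$ has density at most $e^{H_*}$ with respect to $\bar\pi$. Theorem~\ref{thm:contraction} therefore gives
\begin{align*}
\KL(\mu_0\mathsf P^K\mmid\bar\pi)\le6m\ell^2e^{-\ell/2}+e^{-\ell}H_*\le\frac{\eps^2}8\,.
\end{align*}
By Pinsker's inequality, the corresponding total variation distance is at most $\eps/4$. Theorem~\ref{thm:simulation} simulates this law with a further error of at most $\eps/4$, at the stated cost.
\end{proof}

\begin{example}[Regression]
Let $n\ge d$, and give the coefficients the prior $\mc N(0,\alpha^{-1}I)$. The logistic, probit, hinge, and quantile losses, and the squared loss $\frac12(s-y_i)^2$, all satisfy~\eqref{eq:reg}. For each of them, Theorem~\ref{thm:main} samples the posterior in $\Otilde(nd\,(1+\norm A_{\rm op}/\sqrt\alpha))$ expected operations.
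\end{example}

\begin{example}[Total variation denoising]
On a two-dimensional grid with $d$ pixels, consider
\begin{align*}
V(x)=\frac{\norm{x-x^{\rm obs}}^2}{2\sigma^2}+\gamma\sum_{u\sim v}\abs{x_u-x_v}\,.
\end{align*}
After translation, this is an instance with rows $2\gamma\,(\mathbf e_u-\mathbf e_v)$ and losses of the form $\frac12\abs{s-s_0}$. Here $k=2$, and we may take $\kappa=\max\{1,32\gamma^2\sigma^2\}$. The expected running time is $\Otilde(d\,(1+\gamma\sigma))$.
\end{example}

\subsection{Potentials without a regularizer}

Standard reductions remove the explicit quadratic term. The first part below uses the proximal sampler of~\cite{LST21,CCSW22}. The proof is in \S\ref{app:noreg}.

\begin{cor}[No explicit regularizer]\label{cor:noreg}
Let $V_0(x)=\sum_if_i(\ip{a_i}{x})$, where the losses and rows are as in Assumption~\ref{as:instance}. Suppose that $\pi\propto e^{-V_0}$ is a probability measure and that $\beta\ge\norm A_{\rm op}^2$ is given. The guarantees of Theorem~\ref{thm:main} hold for $\pi$ in each of the following cases.
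\begin{enumerate}
\item \underline{Strongly convex case:} $V_0$ is $\alpha$-strongly convex for a given $\alpha\in(0,\beta]$, and $\kappa\deq\beta/\alpha$.
\item \underline{Weakly convex case:} $\E_\pi\norm x^2\le W^2$ for a given $W$, and $\kappa\deq1+\beta W^2$.
\end{enumerate}
\end{cor}

In the weakly convex case,~\cite{ACZ25} gives $\Otilde((\beta^{5/4}d^{1/4}W^{5/2}+\beta^{3/2}W^3)/\eps^3)$ gradient evaluations for general $\beta$-smooth potentials, where $W$ is the initial Wasserstein distance. For initialization at the origin, that distance is comparable to $(\E_\pi\norm x^2)^{1/2}$. For generalized linear potentials with $n\ge d$, the queries in Corollary~\ref{cor:noreg} amount to $\Otilde(1+\sqrt\beta\,W)$ passes over the losses.

\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Let $\mathsf S_t$ be the kernel which follows the flow for time $t$ and is killed at rate $R$. The flow preserves volume and $\dot{\mc H}=R-R^*$. Hence, for $F\ge0$, the measure $(F\Pi)\,\mathsf S_t$ has density
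\begin{align*}
\omega\mapsto F(\Phi_{-t}\omega)\,e^{-I_t(\omega)}\,,\qquad I_t(\omega)\deq\int_0^tR^*(\Phi_{-s}\omega)\,\D s\,,
\end{align*}
with respect to $\Pi$.

Start the process from $\Pi$. Let $\nu_t^{(j)}$ be its law at time $t$, restricted to the event that at most $j$ jumps have occurred. Then $\nu_t^{(0)}=\Pi\,\mathsf S_t\le\Pi$. Suppose that $\nu_s^{(j)}\le\Pi$ for all $s$. Decomposing at the last jump gives
\begin{align*}
\nu_t^{(j+1)}=\Pi\,\mathsf S_t+\int_0^t\nu_{t-s}^{(j)}\,Q\,\mathsf S_s\,\D s\le\Pi\,\mathsf S_t+\int_0^t(R^*\Pi)\,\mathsf S_s\,\D s\,.
\end{align*}
The right side has density $e^{-I_t}+\int_0^t(\partial_sI_s)\,e^{-I_s}\,\D s=1$ with respect to $\Pi$. By induction and monotone convergence, the law at time $t$ is at most $\Pi$. It has total mass one by non-explosion, so it equals $\Pi$. \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{Preprocessing}\label{app:preprocessing}

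\begin{proof}[Proof of Lemma~\ref{lem:center}]
Put $\check f_i(s)\deq\int_{-1/2}^{1/2}f_i(s+t)\,\D t$. Its derivative is $f_i(s+\frac12)-f_i(s-\frac12)$, which takes two queries to compute. By~\eqref{eq:reg}, this derivative is $2$-Lipschitz. The potential $\check V$ with losses $\check f_i$ is therefore $\alpha$-strongly convex and $3\beta$-smooth, and $\norm{\nabla\check V(0)}^2\le\beta\,(2\Gamma+5n)$.

Nesterov's method~\cite[\S2.2]{Nes18} finds $\check x$ with $\norm{\nabla\check V(\check x)}\le\alpha/\sqrt\beta$ in $\Otilde(\sqrt\kappa)$ iterations. Set
\begin{align*}
\sigma_i\deq\check f_i'(\ip{a_i}{\check x})\,,\qquad x_{\rm c}\deq-A^{\mathsf T}\sigma/\alpha\,.
\end{align*}
Expanding $\frac\alpha2\norm{x_{\rm c}+x}^2$ shows that the translated potential has the stated losses.

Since $\nabla\check V(\check x)=\alpha\,(\check x-x_{\rm c})$, we have $\abs{\ip{a_i}{\check x-x_{\rm c}}}\le1$. Thus $\sigma_i$ is an average of $f_i'$ over points within distance $3/2$ of $\ip{a_i}{x_{\rm c}}$. Monotonicity of $f_i'$ shows that the new losses are centered. They still satisfy~\eqref{eq:reg}.
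\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Fix a row and omit its index. Recall that $\abs{f'(s)}\le3+\abs s$. Let $J$ be the least integer with $2^J>D+3$.

For $0\le j\le J$, let $s_j^+$ be the least integer in $[2,D]$ at which $f'\ge2^j$, or $D$ if there is none. Symmetrically, let $s_j^-$ be the greatest integer in $[-D,-2]$ at which $f'\le-2^j$, or $-D$ if there is none. We find these points by binary search and store the values and slopes there. The intervals $[s_j^-,s_j^+]$ increase with $j$, and $s_J^\pm=\pm D$. By~\eqref{eq:reg} and centering,
\begin{align*}
0\le\pm f'(s_j^\pm)\le\max\{5,2^j+2\}\le L_j\,.
\end{align*}

Let $f^{(j)}$ equal $f$ on $[s_j^-,s_j^+]$, and continue it affinely with slopes $f'(s_j^\pm)$. As its subgradient, take $f'$ clipped to the interval $[f'(s_j^-),f'(s_j^+)]$. Define
\begin{align*}
\bar f\deq f^{(J)}\,,\qquad\psi_0\deq f^{(0)}\,,\qquad\psi_j\deq f^{(j)}-f^{(j-1)}\quad(j\ge1)\,,
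\end{align*}
and define $\psi_j'$ by the corresponding differences of subgradients.

Clipping is $1$-Lipschitz, so $\bar f'$ satisfies~\eqref{eq:reg}. The loss $\bar f$ is centered, lies below $f$, and agrees with $f$ on $[-D,D]$. The clipping intervals are nested and contain zero. Thus $\psi_j'$ is a non-decreasing function of $f'$, and $\abs{\psi_j'}\le L_j$. In particular, $\psi_j$ is convex with subgradient $\psi_j'$.

It remains to check Definition~\ref{def:layered}(ii). Suppose that $j\ge1$ and $\abs{\bar f'(s)}<2^{j-1}$. If $s\in[s_{j-1}^-,s_{j-1}^+]$, then $f^{(j)}$ and $f^{(j-1)}$ have the same value and subgradient at $s$. If $s>s_{j-1}^+$, then
\begin{align*}
f'(s_{j-1}^+)\le\bar f'(s)<2^{j-1}\,.
\end{align*}
This forces $s_{j-1}^+=s_j^+=D$, so the values and subgradients agree again. The case $s<s_{j-1}^-$ is symmetric.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noreg}}\label{app:noreg}

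\paragraph*{Strongly convex case.}
Let $\mathsf R_y\propto\exp(-V_0-\frac\alpha2\norm{\cdot-y}^2)$. Starting from $x_0=0$, alternate
\begin{align*}
y_t\sim\mc N(x_t,\alpha^{-1}I)\,,\qquad x_{t+1}\sim\mathsf R_{y_t}\,.
\end{align*}
This is a Gibbs sampler which preserves $\pi$. Each $\mathsf R_y$ is $2\alpha$-strongly log-concave, and $\log(\D\mathsf R_y/\D\mathsf R_{y'})$ has gradient $\alpha\,(y-y')$. By Proposition~\ref{prop:entropy},
\begin{align*}
\alpha\,W_2^2(\mathsf R_y,\mathsf R_{y'})\le\KL(\mathsf R_y\mmid\mathsf R_{y'})\le\frac\alpha4\,\norm{y-y'}^2\,.
\end{align*}
Couple the Gaussian increments with those of a stationary copy of the chain. For $t\ge1$, we obtain
\begin{align*}
\alpha\,W_2^2(\law(x_t),\pi)\le\KL(\law(x_t)\mmid\pi)\le4^{-t}\alpha\,\E_\pi\norm x^2\le4^{-t}\,(2\kappa\Gamma+2d)\,.
\end{align*}
The last step uses two consequences of strong convexity: the mode $x_\star$ satisfies $\norm{x_\star}\le\sqrt{\beta\Gamma}/\alpha$, and $\E_\pi\norm{x-x_\star}^2\le d/\alpha$. Thus $T=\Otilde(1)$ steps give total variation error at most $\eps/4$.

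After translation, $\mathsf R_y$ satisfies Assumption~\ref{as:instance}, with $\Gamma$ replaced by at most $2\Gamma+4n+4\beta\norm y^2$. The display above also gives $\alpha\,\E\norm{y_t}^2\lesssim\kappa\Gamma+d$. We abort if $\alpha\norm{y_t}^2$ exceeds a sufficiently large constant times $T\,(\kappa\Gamma+d)/\eps$. In the exact chain, this happens with probability at most $\eps/4$. Otherwise, we implement each step by Theorem~\ref{thm:main} with error $\eps/(4T)$. The errors add, and the cost is as claimed.

\paragraph*{Weakly convex case.}
Log-concavity gives $\pi(\norm x>tW)\le e^{1-t}$ for $t\ge1$~\cite[Lemma 5.17]{LV07}. Put $\varrho\deq W\log(4e/\eps)$, so that conditioning $\pi$ on $\norm x\le\varrho$ changes it by at most $\eps/4$ in total variation.

Draw $x$ from the density proportional to $\pi(x)\exp(-\norm x^2/(2\varrho^2))$, and accept it with probability
\begin{align*}
\mathbf 1\{\norm x\le\varrho\}\,\exp\Bigl(\frac{\norm x^2}{2\varrho^2}-\frac12\Bigr)\,.
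\end{align*}
An accepted point has exactly the conditioned law. The proposal gives the ball at least as much mass as $\pi$ does, so the acceptance probability is at least $e^{-1/2}/2$. Hence $T=O(\log(1/\eps))$ trials produce an acceptance except with probability $\eps/4$.

Each proposal is an instance with $\alpha=\varrho^{-2}$ and condition number $\max\{1,\beta\varrho^2\}=\Otilde(\kappa)$. Implementing it by Theorem~\ref{thm:main} with error $\eps/(4T)$ completes the proof. \qed

\end{document}
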